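# Limits of the Generalized Gardner Formula: Margins for Random Labels on General Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malzahn and Opper used a variational approximation to extend Gardner's formula for the stability of perceptrons to general data distributions. We ask how far such an extension can go when the labels are random. First, let the inputs be independent and identically distributed, with second moment matrix at most the identity and an independent isotropic Gaussian component of variance $\eta^2>0$, and otherwise arbitrary. We prove a formula for the margin of the linear classifier that becomes exact as the dimension diverges and the load then approaches capacity. To leading order the margin lies between $\eta$ and $1$ times Gardner's value, and both ends are attained. Second, for every nonsingular kernel matrix, we turn the variational formula into a rigorous upper bound on the mean inverse squared margin. This requires computing the response on an independently thinned sample and multiplying by $\pi$. The factor cannot be lowered below $\pi/e$.

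---

The storage of random labels by a perceptron is a basic problem of the statistical physics of learning. Cover [1] showed that its capacity is universal: $m$ inputs in general position in $\mathbb R^d$ are typically separable if $\alpha=m/d<2$, and are not if $\alpha>2$. Gardner [2] computed the margin of the separation for unstructured inputs. Replica calculations later treated correlated inputs [3] and support vector machines (SVMs) [4]. Malzahn and Opper [5] dropped the assumption of a simple distribution altogether. With a Gaussian variational approximation they obtained a version of Gardner's formula for any kernel and any distribution, and tested it on benchmark data. They left its accuracy as a question for future work.

Gardner's formula is now a theorem [6,7]. Rigorous asymptotics are also available for finite Gaussian mixtures [8,9] and for feature distributions that can be replaced by Gaussian ones [10]. For random labels, Gerace *et al.* [9] observed that Gaussian predictions fit the training loss on many real data sets. These results rest on a Gaussian description of the data. They do not say what the margin is when that description fails, or whether some other distribution could beat Gardner's value.

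In this Letter we answer both questions near capacity, for all input distributions that contain some Gaussian noise. The rest of the input needs only a bound on its second moments. It may be sparse, heavy tailed, or resampled from a real data set. We use Gordon's comparison to remove the noise, which leaves a problem that still contains the arbitrary data. At zero margin this problem is exactly solvable, because its support vectors form a uniformly random subset of the inputs. In a second application we treat general kernels at any sample size, without noise, and obtain a rigorous form of the formula of Ref. [5].

We begin with the linear classifier. The data $D$ consist of $m$ independent inputs $x_i\in\mathbb R^d$ and labels $y_i=\pm1$, which are fair coin flips independent of the inputs. The margin is
$$\kappa(D)=\max_{|w|=1}\ \min_i\ y_i\,w\cdot x_i .$$
We let $d\to\infty$ with $m/d\to\alpha<2$, and write $n=m/2$ and $\varepsilon=2/\alpha-1$. For standard Gaussian inputs the margin tends to the solution $\kappa_G$ of $\alpha\int_{-\kappa}^\infty Dz\,(\kappa+z)^2=1$, where $Dz$ is the standard Gaussian measure. Near capacity,
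$$\kappa_G=\kappa_0\,(1+O(\varepsilon)),\qquad \kappa_0=\sqrt{\pi/8}\;\varepsilon. \tag{1}$$

Square brackets will denote averages over all the randomness. Our inputs have the form
$$x=u+\eta z,\qquad [uu^T]\preceq(1-\eta^2)I, \tag{2}$$
where $0<\eta\le1$ and $z$ is a standard Gaussian vector independent of $u$. The law of $u$ is otherwise arbitrary and may change freely with $d$. This is the noise model of smoothed analysis [11]. If an input with nonsingular second moment matrix $\Sigma$ has an independent Gaussian component of covariance at least $\eta^2\Sigma$, whitening brings it to the form (2). The margin is then measured in units of the root mean square of $w\cdot x$.

The margin will be expressed through Gaussian process regression on half of the clean inputs. Let $S$ contain each index independently with probability $1/2$, and let $U_S$ be the matrix with rows $u_i$, $i\in S$. For $\tau>0$ set
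$$\sigma^2=\eta^2n\tau,\qquad \Gamma=(U_SU_S^T+\sigma^2I)^{-1}.$$
Thus $1/\Gamma_{ii}$ is the leave one out predictive variance at $u_i$. We define two order parameters and an amplitude,
$$X(\tau)=\eta^2[\operatorname{tr}\Gamma],\qquad Y(\tau)=\frac{\sigma}{n}\Big[\sum_{i\in S}\sqrt{\Gamma_{ii}}\Big],\qquad A=\frac{\eta}{Y(\tau_*)}, \tag{3}$$
where $\tau_*$ solves $X(\tau_*)=1$. We will see that $\tau_*$ exists and is unique if $\varepsilon\le\eta^2/64$ and $d$ is large. Below, $c_0$, $C$ and the constants in $O(\cdot)$ are universal.

**Result 1.** *Assume (2), with $\eta$ and $\varepsilon$ fixed and $0<\varepsilon\le c_0\eta^6$. With probability tending to one as $d\to\infty$,*
$$\left|\frac{\kappa(D)}{A\,\kappa_0}-1\right|\le \frac{C\sqrt\varepsilon}{\eta^3}. \tag{4}$$

**Result 2.** *Assume (2), with $\eta$ and $\varepsilon$ fixed and $0<\varepsilon\le\eta^2/64$. For large $d$ we have $\eta\le A\le1+2\varepsilon/\eta^2$. With probability tending to one,*
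$$\kappa(D)\le\kappa_0\left(1+C\sqrt\varepsilon/\eta\right). \tag{5}$$

By (1) and (5), no distribution of the form (2) improves on Gardner's margin to leading order. A noise variance $\eta^2\gg\varepsilon$ suffices for this conclusion.

To prove the results we first collect some properties of $X$ and $Y$. Assume $\zeta\doteq\varepsilon/\eta^2\le1/64$. The matrix $\Gamma$ decreases with $\tau$, while $\sigma^2\Gamma$ increases and is at most $I$. Hence
$$X\le1/\tau,\quad Y\le1,\quad Y\text{ is nondecreasing},\quad Y/\sqrt\tau\text{ is nonincreasing}. \tag{6}$$
The Cauchy–Schwarz inequality gives $-X'=\eta^4n[\operatorname{tr}\Gamma^2]\ge\eta^4[\operatorname{tr}\Gamma]^2=X^2$, so
$$(1/X)'\ge1. \tag{7}$$

Let $P_S=\sigma^2(U_S^TU_S+\sigma^2I)^{-1}$. Its trace is $d-|S|+\sigma^2\operatorname{tr}\Gamma$, and by interlacing this changes by at most one when an input is removed. For $i\in S$ the Schur complement formula reads
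$$1/\Gamma_{ii}=\sigma^2+u_i^TP_{S\setminus i}\,u_i.$$
Since $u_i$ is independent of $P_{S\setminus i}$, Eq. (2) bounds the mean of $1/\Gamma_{ii}$, given $i\in S$, by
$$\eta^2n\tau+(1-\eta^2)(d-n+1+n\tau X)\le n(\tau\bar X+2\varepsilon)$$
for large $d$, where $\bar X=\max\{1,X\}$. Jensen's inequality now yields
$$X\ge\frac{\eta^2}{\tau\bar X+2\varepsilon},\qquad Y\ge\frac{\eta}{\sqrt{\bar X+2\varepsilon/\tau}}. \tag{8}$$
At $\tau_0\doteq\eta^2/16$, the first inequality is incompatible with $X\le3$. Therefore
$$X(\tau_0)>3. \tag{9}$$
With (6) and (7), this shows that $\tau_*$ exists, is unique, and is at most one. Evaluating (8) at $\tau_*$ gives $\tau_*\ge\eta^2/2$ and $A\le\sqrt{1+2\varepsilon/\tau_*}\le1+2\zeta$. The bound $A\ge\eta$ follows from $Y\le1$.

The random variables averaged in (3) are self averaging. To see this, set $\Gamma_{ii}=0$ for $i\notin S$. Removing $j$ from $S$ lowers each $\Gamma_{ii}$ by $\Gamma_{ij}^2/\Gamma_{jj}$, and these changes sum to $(\Gamma^2)_{jj}/\Gamma_{jj}\le\sigma^{-2}$. By the Efron–Stein inequality, the variance of $n^{-1}\sum_i\varphi(\sigma^2\Gamma_{ii})$ tends to zero for every Lipschitz function $\varphi$ on $[0,1]$. The identity function gives the claim for $X$. Uniform approximation of the square root gives it for $Y$.

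We now remove the noise with Gordon's comparison [12], in the form of Theorem II.1(i) of Ref. [13]. For purely Gaussian inputs this approach to Gardner's problem is due to Stojnic [7]. Let $Z\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$ and $h\in\mathbb R^d$ have independent standard Gaussian entries. If $w$ and $\lambda$ range over compact sets and $\psi$ is continuous, then
$$\Pr\Big(\min_w\max_\lambda\{\lambda\cdot Zw+\psi(w,\lambda)\}<0\Big)\le2\Pr\Big(\min_w\max_\lambda\{|w|\,g\cdot\lambda+|\lambda|\,h\cdot w+\psi(w,\lambda)\}\le0\Big).$$
The same holds with the roles of $w$ and $\lambda$ exchanged.

Let $B$ have rows $y_iu_i$ and let $Z$ have rows $y_iz_i$. Then $Z$ is standard Gaussian and independent of $B$. Fix a trial margin $\kappa>0$. Let $w$ range over unit vectors, and $\lambda$ over unit vectors with nonnegative entries. If $\kappa(D)>\kappa$, then
$$\min_w\max_\lambda\ \lambda\cdot(\kappa\mathbf 1-Bw-\eta Zw)<0.$$
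If $\kappa(D)<\kappa$, the convex hull of the $y_ix_i$ is at distance less than $\kappa$ from the origin, and so
$$\min_\lambda\max_w\ \lambda\cdot(Bw+\eta Zw-\kappa\mathbf 1)<0.$$
We apply the comparison conditionally on $B$, using the sign symmetry of $Z$, $g$ and $h$. This gives
$$\Pr(\kappa(D)>\kappa)\le2\Pr(E_+),\qquad\Pr(\kappa(D)<\kappa)\le2\Pr(E_-), \tag{10}$$
with the events
$$
\begin{aligned}
E_+:&\quad |(\kappa\mathbf 1+\eta g-Bw)_+|\le\eta\,(h\cdot w)_+\quad\text{for some unit }w,\\
E_-:&\quad |B^T\lambda+\eta h|\le\lambda\cdot(\kappa\mathbf 1+\eta g)\quad\text{for some unit }\lambda\ge0.
\end{aligned}
$$
Here $(\cdot)_+$ is the entrywise positive part.

Both events are controlled by one ground state energy. For $\tau\in[\tau_0,2]$ and $\theta\in[0,2]$, set $b=\theta\eta/\sigma$ and
$$
\begin{aligned}
Q_\kappa(\tau,\theta)&=\min_{w\in\mathbb R^d}\Big\{\sigma^{-2}|(\kappa\mathbf 1+\eta g-Bw)_+|^2+|w|^2-2b\,h\cdot w\Big\}\\
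&=\max_{\lambda\ge0}\Big\{2\lambda\cdot(\kappa\mathbf 1+\eta g)-\sigma^2|\lambda|^2-|B^T\lambda+bh|^2\Big\}.
\end{aligned} \tag{11}
$$
The two lines are equal by convex duality. Let $\lambda^0$ be the maximizer at $\kappa=0$. By strong concavity, the objective at $\kappa=0$ is at most $Q_0-\sigma^2|\lambda-\lambda^0|^2$ for all $\lambda\ge0$. Consequently
$$0\le Q_\kappa-Q_0-2\kappa\sum_i\lambda_i^0\le\kappa^2m/\sigma^2. \tag{12}$$

The problem at $\kappa=0$ can be solved for arbitrary clean inputs. Substitute $\beta_i=y_i\lambda_i$ and $\tilde g_i=y_ig_i$. The Gaussian vector $\tilde g$ is independent of the labels. Let $U$ be the matrix of all clean inputs, $M=UU^T+\sigma^2I$ and $v=\eta\tilde g-bUh$. Then
$$Q_0=\max\{2\beta\cdot v-\beta^TM\beta:\ y_i\beta_i\ge0\text{ for all }i\}-b^2|h|^2 .$$
The labels now enter only through the choice of an orthant.

For a set $S$, let $\beta^S$ equal $\Gamma v_S$ on $S$ and zero elsewhere. A maximizer with support $S$ must be $\beta^S$. Since $v$ has a density, the numbers $\beta^S_i$ for $i\in S$ and $(M\beta^S-v)_i$ for $i\notin S$ are almost surely nonzero. By the Kuhn–Tucker conditions, $\beta^S$ is the maximizer precisely when the labels are the signs of these $m$ numbers. So label vectors and supports are in bijection. This is an instance of the partition theorem of Samelson, Thrall and Wesler [14]. As the labels are uniform, *the support $S$ is a uniformly random subset, independent of $(U,\tilde g,h)$.* It therefore has the law used in (3).

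Given $U$ and $S$, the energy $Q_0=v_S^T\Gamma v_S-b^2|h|^2$ is a quadratic form in $(\tilde g,h)$. Its operator norm is of order $1/d$, so its variance tends to zero. Its mean is $\eta^2(1-\theta^2)\operatorname{tr}\Gamma-b^2(d-|S|)$. With $\delta=\varepsilon/\tau$, self averaging gives
$$Q_0=(1-\theta^2)X-\theta^2\delta+o(1),$$
where $o(1)$ tends to zero in probability.

Under the same conditioning, $\Gamma v_S$ is a centered Gaussian vector with covariance
$$\frac{\eta^2}{\sigma^2}\,\Gamma\,(\sigma^2I+\theta^2U_SU_S^T)\,\Gamma .$$
This lies between $\min\{1,\theta^2\}$ and $\max\{1,\theta^2\}$ times $\eta^2\Gamma/\sigma^2$, and its norm is of order $d^{-2}$. By Gaussian concentration, $\sum_i\lambda_i^0=\sum_i|\beta_i^S|$ differs from its conditional mean by $o(1)$. That mean lies between $\min\{1,\theta\}$ and $\max\{1,\theta\}$ times
$$\sqrt{\frac2\pi}\,\frac\eta\sigma\sum_{i\in S}\sqrt{\Gamma_{ii}}=\sqrt{\frac2\pi}\,\frac{Y}{\eta\tau}+o(1).$$

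Write the trial margin as $\kappa=k\kappa_0$, with $k$ bounded, and set $\rho(\tau)=kY(\tau)/\eta$. Inserting the two estimates into (12), we obtain
$$
\begin{aligned}
Q_\kappa&\ge(1-\theta^2)X+\delta\big(\rho\min\{1,\theta\}-\theta^2\big)-o(1),\\
Q_\kappa&\le(1-\theta^2)X+\delta\big(\rho\max\{1,\theta\}-\theta^2+k^2\zeta\big)+o(1).
\end{aligned} \tag{13}
$$
These bounds hold uniformly in $(\tau,\theta)$. Indeed, with probability tending to one, $|g|^2\le2m$ and $|h|^2\le2d$. Comparison with $w=0$ then shows that $|w|$ and the first term in (11) are bounded at the minimizer, independently of $d$. Hence $Q_\kappa$ is Lipschitz in $(\tau,\theta)$ with a constant independent of $d$. The same is true of $X$ and $Y$, so it suffices to have (13) on finite nets. In particular, we may use (13) at a random $\tau$.

Suppose that $E_+$ occurs, and insert its vector $w$ into the first line of (11). Let $t=(h\cdot w)_+$. If $t^2\le n\tau_0$, then $Q_\kappa(\tau_0,0)\le2$, which contradicts (9) and (13). Otherwise put $\tau=t^2/n$. With probability tending to one, $\tau\le|h|^2/n\le2$. For this $\tau$ we have $\sigma=\eta t$, and thus
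$$Q_\kappa(\tau,\theta)\le2(1-\theta)\quad\text{for all }\theta\in[0,2]. \tag{14}$$

Result 2 follows. Take $\theta=1-\sqrt\zeta$ in (13) and (14), and use $\rho\ge0$ and $\delta\le16\zeta$. This gives $X(\tau)\le1+O(\sqrt\zeta)$. Taking $\theta=1$ gives $\rho(\tau)\le1+o(1)$. By the second inequality in (8),
$$k\le\sqrt{\bar X+2\delta}+o(1)\le1+O(\sqrt\zeta).$$
For $k=1+C\sqrt\zeta$ with $C$ large, the probability of $E_+$ therefore tends to zero, and (10) proves (5).

For Result 1 we take $k=A(1\pm C\sqrt\varepsilon/\eta^3)$, with the upper sign for $E_+$ and the lower sign for $E_-$. Once $C$ is fixed, we choose $c_0$ so small that $\rho(\tau_*)=k/A$ lies in $[1/2,2]$. The implied constants below then do not depend on $C$. By (6) we have $\delta\rho\le2\varepsilon/\tau_0=32\zeta$ on $[\tau_0,2]$. So, with probability tending to one, (13) implies
$$Q_\kappa(\tau,\theta)=(1-\theta^2)X(\tau)+O(\zeta). \tag{15}$$

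Suppose that $E_-$ occurs with the vector $\lambda$, and let $s=|B^T\lambda+\eta h|$. Inserting $\theta\lambda/\sigma$ into the second line of (11) gives
$$Q_\kappa\ge2\theta s/\sigma-\theta^2-(\theta s/\sigma)^2.$$
If $s^2\le\eta^2n\tau_0$, then $Q_\kappa(\tau_0,2)\ge-4$. This is impossible for small $c_0$, because (9) and (15) give $Q_\kappa(\tau_0,2)\le-9+O(\zeta)$. Otherwise put $\tau=s^2/(\eta^2n)$. Since $s\le\kappa\sqrt m+\eta|g_+|$ and $|g_+|^2/n\to1$, we have $\tau\le2$ with probability tending to one. For this $\tau$ we have $\sigma=s$, and thus
$$Q_\kappa(\tau,\theta)\ge2\theta(1-\theta)\quad\text{for all }\theta\in[0,2]. \tag{16}$$

Either event forces $\tau$ to be close to $\tau_*$. Combining (15) with (14) or with (16) at the two values $\theta=1\pm\sqrt\zeta$ gives $X(\tau)=1+O(\sqrt\zeta)$. By (7), $|\tau-\tau_*|=O(\sqrt\zeta)$. Since $\tau_*\ge\eta^2/2$, Eq. (6) yields
$$\rho(\tau)=\frac kA\Big(1+O\big(\sqrt\varepsilon/\eta^3\big)\Big). \tag{17}$$
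Finally we set $\theta=1$ in (13). On $E_+$, Eq. (14) requires $\rho(\tau)\le1+o(1)$. On $E_-$, Eq. (16) requires $\rho(\tau)\ge1-k^2\zeta-o(1)$. For large $C$, each requirement contradicts (17) with the corresponding choice of $k$. Both events thus have vanishing probability, and (10) proves Result 1.

We now show that neither end of the range of $A$ can be improved. If $u$ is centered Gaussian with covariance $(1-\eta^2)I$, then $x$ is standard Gaussian and has Gardner's margin. If $u=0$, then $Y=1$ and $A=\eta$. The same small margin occurs with $[xx^T]=I$: let $u$ be isotropic, suitably scaled, and nonzero only with probability $d^{-2}$.

A more instructive example has inputs of nearly constant length. Let $u$ be uniform on the $2d$ vectors $\pm\sqrt{(1-\eta^2)d}\;e_j$, so that $[xx^T]=I$ and $|x|^2/d\to1$. If $N_i$ inputs of $S$ lie on the axis of $u_i$, their Gram matrix has rank at most one, and $\sigma^2\Gamma_{ii}\ge1-1/N_i$. Given $i\in S$, the probability that $N_i\ge2$ tends to $1-e^{-\alpha/2}>0.6$. Hence $Y>0.4$ and
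$$\eta\le A\le2.5\,\eta. \tag{18}$$
This distribution is invariant under signed permutations of the coordinates. In a solution of the variational equations of Ref. [5] with the same symmetry, the variance and the response are multiples of $x\cdot x'$. The equations then reduce to those for Gaussian inputs and predict $\kappa_G$. By (4) and (18), near capacity that prediction is too large by a factor of order $1/\eta$, however high the dimension.

In the following we turn to general kernels, and require neither noise nor any limit. Let $x_1,\dots,x_m$ be arbitrary inputs with a positive definite kernel matrix $K$. The labels are still fair coin flips. The hard margin SVM minimizes $|w|^2$ in feature space subject to $y_if(x_i)\ge1$, where $f$ is the linear function with weights $w$. The minimum is $1/\kappa^2(D)$.

Let $\Phi(\Delta)=\int_{-\infty}^\Delta Dz$ and $J(\Delta)=\int_{-\infty}^\Delta Dz\,(\Delta-z)$. For random labels the bias of the SVM vanishes, and the margin formula of Ref. [5] becomes
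$$[1/\kappa^2(D)]\approx m\left[\frac{J(\Delta(x))}{\Delta(x)\,\chi(x,x)}\right]_x. \tag{19}$$
Here $\Delta(x)^{-2}$ is the variance of the SVM output at $x$, and $\chi$ is the averaged response. In that theory an input is a support vector with probability $\Phi(\Delta(x))$, and the response at $x$ is its squared distance in feature space from the span of the support vectors.

We replace the support vectors by an independent selection. Choose any trial values $\Delta_i>0$, and let $S$ now contain each $i$ independently with probability $p_i=\Phi(\Delta_i)$. Let $\chi_i$ be the squared distance in feature space from $x_i$ to the span of the inputs in $S\setminus i$.

**Result 3.** *For every positive definite kernel matrix, random labels, and all trial values $\Delta_i>0$,*
$$[1/\kappa^2(D)]\ \le\ \sum_{i=1}^m\frac{[1/\chi_i]}{2p_i-1}\ \le\ \pi\sum_{i=1}^m\frac{J(\Delta_i)}{\Delta_i}\,[1/\chi_i]. \tag{20}$$
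*The resulting bound on $[1/\kappa^2(D)]$ is false if $\pi$ is replaced by any number below $\pi/e\approx1.156$.*

For independent inputs with an almost surely nonsingular kernel matrix, we may take $\Delta_i=\Delta(x_i)$ and average. The right side of (20) is then $\pi$ times the expression (19), with the exact mean inverse response of the thinned sample in place of $1/\chi(x,x)$. Every trial function $\Delta(x)$ thus gives a rigorous guarantee, including the self consistent one.

The proof replaces the constraints one at a time, in the manner of Lindeberg. Fix the constraints on all inputs except $x_i$. Each of them may be an inequality, an equality, or absent. Let $F(t)$ be the increase of the minimal $|w|^2$ caused by the further condition $f(x_i)=t$. Since $K$ is positive definite, $F$ is finite. It is also convex and nonnegative, and vanishes at some $t_0$. The functions $F_+(t)=F(\max\{t,t_0\})$ and $F_-(t)=F(\min\{t,t_0\})$ are convex and nonnegative, and their sum is $F$.

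A random label at $x_i$ raises the minimum by $\frac12F_+(1)+\frac12F_-(-1)$ on average. With $a=2p_i-1$, convexity gives $F_\pm(\pm1)\le(1-a)F_\pm(0)+aF_\pm(\pm1/a)$. Hence
$$\tfrac12F_+(1)+\tfrac12F_-(-1)\le\tfrac{1-a}{2}F(0)+\tfrac a2F(1/a)+\tfrac a2F(-1/a).$$
The right side is the mean cost of a random equality constraint $f(x_i)=t_i$, present with total probability $(1+a)/2=p_i$. Given that it is present, $t_i$ has mean zero and variance $1/(ap_i)$.

After all $m$ replacements, made independently, the minimum is $t_S^TK_S^{-1}t_S$. The cross terms average to zero, and $(K_S^{-1})_{ii}=1/\chi_i$. This proves the first inequality in (20).

For the second, let $c=\sqrt{2/\pi}$. Convexity of $J$ gives $J(\Delta)\ge(c+\Delta)/2$, so it suffices to show
$$2\Phi(\Delta)-1\ge\frac{c\Delta}{1+\Delta/c}.$$
For $\Delta\le1$ the left side is at least $c\Delta(1-\Delta^2/6)\ge c\Delta/(1+\Delta)$, which is enough because $c<1$. For $\Delta\ge1$ it exceeds $0.68$, while the right side stays below $c^2<0.64$.

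To bound the best factor from below, take $K=I-(1-\mu)\mathbf 1\mathbf 1^T/m$ with $\mu\to0$, and all $\Delta_i=\Delta$. The two constant label vectors require $|w|^2=m/\mu$, so $[1/\kappa^2]\ge2^{1-m}m/\mu$. Every proper principal submatrix of $K$ remains nonsingular at $\mu=0$. Therefore $\mu\sum_i[1/\chi_i]\to\Phi(\Delta)^{m-1}$, and the factor must be at least
$$\frac{m\Delta}{J(\Delta)\,(2\Phi(\Delta))^{m-1}}. \tag{21}$$
For $\Delta=1/(cm)$ and $m\to\infty$ this tends to $\pi/e$, which completes the proof. A factor above one is needed even for independent inputs. With $m=2$, an atomless input distribution and the kernel $1+\mu\,\delta_{xx'}$, the same computation gives (21), which exceeds $1.09$ at $\Delta=1$.

Several questions remain open. We have proved the optimality of Gardner's margin only to leading order near capacity, and only with a Gaussian component in the inputs. It would be interesting to know whether it persists at $\eta=0$ and at every load. The best factor in (20) is located only within the interval $[\pi/e,\pi]$. Finally, all our proofs use the symmetry of random labels. Extending them to labels generated by a rule, where the bias in the formula of Ref. [5] does not vanish, will require a substitute for that symmetry.

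---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] R. Monasson, J. Phys. A **25**, 3701 (1992).

[4] R. Dietrich, M. Opper, and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999).

[5] D. Malzahn and M. Opper, *Statistical Mechanics of Learning: A Variational Approach for Real Data*, Phys. Rev. Lett. **89**, 108302 (2002).

[6] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[7] M. Stojnic, *Another look at the Gardner problem*, arXiv:1306.3979.

[8] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová, *Learning Gaussian mixtures with generalised linear models*, arXiv:2106.03791.

[9] F. Gerace, F. Krzakala, B. Loureiro, L. Stephan, and L. Zdeborová, *Gaussian universality of perceptrons with random labels*, arXiv:2205.13303.

[10] A. Montanari, F. Ruan, B. Saeed, and Y. Sohn, *Universality of max-margin classifiers*, arXiv:2310.00176.

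[11] D. A. Spielman and S.-H. Teng, J. ACM **51**, 385 (2004). For perceptrons see A. Blum and J. Dunagan, Proc. ACM-SIAM Symposium on Discrete Algorithms (2002).

[12] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1317**, 84 (1988).

[13] C. Thrampoulidis, S. Oymak, and B. Hassibi, *The Gaussian min-max theorem in the presence of convexity*, arXiv:1408.4837.

[14] H. Samelson, R. M. Thrall, and O. Wesler, Proc. Amer. Math. Soc. **9**, 805 (1958). See also A. Stickney and L. Watson, Math. Oper. Res. **3**, 322 (1978).
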